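# Sharp limits of univariate filtering for the partial area under the ROC curve with conditionally independent markers

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Methods that combine markers to maximize the partial area under the ROC curve (pAUC), such as pAUCBoost, are often run after a filter that ranks the markers one at a time. We ask how much this step can lose, and how far it can be improved.

**Results:** We study the worst case for markers that have known distributions and are independent within each class. The false positive range is $[0,\alpha]$ with $\alpha\to0$, and the benchmark is the best panel of $k\ge2$ markers. To guarantee a fixed fraction $c\in(0,1)$ of its pAUC, ranking by the pAUC must retain $\Theta(k^2/\alpha)$ markers. For the best possible ranking, the number is

$$k\,\alpha^{-1/2}\exp\left\{-\sqrt{\log(1/\alpha)\log(1/c)}\right\},$$

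up to a power of $\log(1/\alpha)$. When $k\alpha^{-\kappa}$ markers are retained, with $\kappa>0$ fixed, the best guaranteed fraction is $\alpha^{\delta(\kappa)+o(1)}$, where $\delta(\kappa)=\sup_{n\ge2}(n-1-2n\kappa)/(n^2+1)$. With a fixed number $r$ of rankings, the number needed for the fraction $c$ is $k\alpha^{-1/(r+1)+o(1)}$.

**Conclusions:** In this model, the number of markers required by pAUC-based filtering can be reduced to about its square root, and no single ranking can do better. The impossibility results need only binary markers, and they are matched by explicit filters.

## Background

The pAUC measures discrimination over a restricted range of false positive rates. Pepe et al. [1] use it to rank genes. Komori and Eguchi [2] propose pAUCBoost, which combines the top-ranked markers into an additive score. They recommend the pair of procedures as an analysis that follows one criterion from marker selection to marker combination. Their theory concerns the combination step and leaves open how much the filter discards. The same question applies to other marginal criteria, such as the Neyman-Pearson criterion of Li et al. [3].

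It is classical that the best individual markers need not form the best panel, even under conditional independence [4-6]. In practice one compensates by retaining more markers than the panel should need. The classical examples do not say how many more are enough.

The closest general theory is that of test scores for team selection. Kleinberg and Raghu [7] give constant-factor guarantees for a particular objective and impossibility results for some others. Sekar et al. [8] obtain constant factors under a diminishing returns condition, by scoring each candidate through a team of its independent copies. The pAUC does not have diminishing returns, since each additional marker can double it. Kontorovich [9] shows that marginal total variation distances determine the distance between two $n$-fold products only up to a factor of order $\sqrt n$. Mu et al. [10] compare two fixed experiments as the number of copies tends to infinity. To our knowledge, the worst-case performance of the best filter for the pAUC has not been determined.

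In this paper we determine it asymptotically for conditionally independent markers. This setting favours the procedure of [2]: there are no interactions for a filter to overlook, and the optimal score is additive.

The Methods section defines the problem, describes the filters and states three theorems. The Results and Discussion section compares the filters and explains the obstruction. Complete proofs follow the Conclusions as additional files.

## Methods

### Panels and filters

#### pAUC of a panel

A marker $E$ has a distribution $P_0$ in controls and $P_1$ in cases, with densities $f_0,f_1$ and likelihood ratio $\Lambda_E=f_1/f_0\in[0,\infty]$. A *pool* is a finite list of markers that are independent within each class, and a *panel* is a subset of a pool. We write $D(p,q)$ for a binary marker that is positive with probability $p$ in cases and $q$ in controls.

For a panel $S$, let $T_S(u)$ be the largest true positive rate (TPR) of a randomized test based on $S$ with false positive rate (FPR) at most $u$. By the Neyman-Pearson lemma [11], this is the ROC curve of the additive score $\log\Lambda_S=\sum_{E\in S}\log\Lambda_E$. Put

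$$A_u(S)=\frac1u\int_0^uT_S(v)\,dv,\qquad A(S)=A_\alpha(S),\qquad L=\log(1/\alpha).$$

Thus $\alpha A(S)$ is the largest pAUC on $[0,\alpha]$ that any method can obtain from $S$.

#### Guarantee of a filter

An *index* is any function of a marker's pair $(P_0,P_1)$ with values in a totally ordered set. It may depend on $\alpha$, $k$ and $K$. A *filter with $r$ rankings* takes the top $K$ markers under each of $r$ indices, breaking ties by position in the pool. It retains the union $\mathcal R$ of these lists. Its *guarantee* is

$$\inf_{\text{pools}}\ \frac{A(\mathcal R)}{\max_{|S|\le k}A(S)}.$$

Let $\rho_r(\alpha,k,K)$ be the supremum of the guarantee over all such filters. It is nondecreasing in $K$. The numerator uses the optimal combination of all retained markers, so an upper bound on $\rho_r$ applies to whatever method is run after the filter.

### The pAUC-based filter

The population version of the filter in [1,2] has index $A(E)$. For markers with an increasing likelihood ratio, including all our counterexamples, this ranks by the usual pAUC of the raw marker.

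**Theorem 1.** *Let $0<c<1$, $\alpha\le c^2/4$ and $k\ge2$. The least $K$ for which the index $A(E)$ has guarantee at least $c$ satisfies*

$$\frac{c^4}{128}\,\frac{k^2}{\alpha}\le K\le\frac{8000}{(1-c)^3}\,\frac{k^2}{\alpha}.$$

The proof is in additional file 1. The factor $k^2$ comes from the contrast between linear and square-root accumulation of evidence that is used for total variation in [9].

### An optimal ranking

#### Construction of the index

Define

$$\delta(\kappa)=\sup_{n=2,3,\dots}\frac{n-1-2n\kappa}{n^2+1}.\tag{1}$$

This function is Lipschitz, positive for $\kappa<1/2$, and zero for $\kappa\ge1/2$.

Let $N=\lfloor K/L^3\rfloor$, and let $h(E)=1-\int\sqrt{f_0f_1}$ be the squared Hellinger distance. Call $E$ *strong* if $h(E)\ge1/N$, and *weak* otherwise. For $x\ge0$, put

$$\ell_E(x)=\log\frac{q}{\min\{u:T_E(u)\ge q\}}\in[0,\infty],\qquad q=\frac{e^{-x}}N.$$

This is the log positive likelihood ratio of the marker at sensitivity $q$. Scoring a candidate by its upper tail, or by what its copies could achieve, follows ideas in [7,8]. The filter is as follows.

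1. Set $a=\min\{L/2,\ \log(K/k)-12\log L\}$, $g=L\delta(a/L)$, $b=a+g$ and $x_0=\lceil2\log L\rceil$.

2. For $0<t\le L-b$, set $B=t+b$, $z=t-b$ and $\lambda=L-B$. Set $\mu=\lambda/b$ if $z\le0$, and $\mu=\min\{\lambda/b,\,2g/z\}$ otherwise. For $0<\xi\le t$, define

$$\psi_t(\xi)=\max_{i=1,2,\dots}\frac1i\min\big\{\lambda,\ \lambda-\mu(B-(i+1)\xi)\big\}.\tag{2}$$

3. If $E$ is strong, set $t(E)=0$. Otherwise let $t(E)$ be the least $t$ such that $\ell_E(\xi)\ge\psi_t(\xi)$ for some integer $\xi\in[x_0,t]$.

4. Retain the $K$ markers with the smallest values of $t(E)$.

#### Optimality

**Theorem 2.** *Let $2\le k\le K$, $\kappa=\log(K/k)/L$ and $\eta=(\log L)/L$. The following hold as $\alpha\to0$, uniformly in $k$ and $K$.*

*(a) Even for pools of binary markers,*

$$\rho_1(\alpha,k,K)\le\{1+O(1/L)\}\,\alpha^{\delta(\kappa+2\eta)}.$$

*(b) If $K\ge kL^{13}$, the filter above has guarantee at least*

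$$\{1-O(1/L)\}\,\alpha^{\delta(\kappa-12\eta)}.$$

*In particular, $\rho_1(\alpha,k,\lceil k\alpha^{-\kappa}\rceil)=\alpha^{\delta(\kappa)+o(1)}$ for every fixed $\kappa>0$.*

The two bounds are close enough to give a second-order term in the required number of markers.

**Corollary 1.** *Fix $0<c<1$. As $\alpha\to0$, uniformly in $k\ge2$, the least $K$ with $\rho_1(\alpha,k,K)\ge c$ satisfies*

$$\log\frac Kk=\frac L2-\sqrt{L\log(1/c)}+O(\log L).$$

### Several rankings

Fix $r\ge1$. For $j=1,\dots,r$, let the $j$-th ranking place the strong markers first, followed by the weak ones in decreasing order of $\ell_E(jL/(r+1))$.

**Theorem 3.** *Fix $r\ge1$. The following hold as $\alpha\to0$, uniformly in $2\le k\le K$.*

*(a) For each fixed $0\le\kappa<1/(r+1)$ there is $\varepsilon>0$ such that $\rho_r(\alpha,k,K)=O(\alpha^\varepsilon)$ whenever $K\le k\alpha^{-\kappa}$, even for pools of binary markers.*

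*(b) If $K\ge kL^8\alpha^{-1/(r+1)}$, the $r$ rankings above have guarantee $1-O(1/L)$.*

Parts (a) of Theorems 2 and 3 are proved in additional file 2. Parts (b) and Corollary 1 are proved in additional file 3.

## Results and Discussion

### Comparison of the filters

**Table 1: Markers needed to guarantee a fixed fraction of the best $k$-marker pAUC as $\alpha\to0$.**

| Filter | Number retained |
|---|---|
| Ranking by the pAUC | $\Theta(k^2/\alpha)$ |
| Best single ranking | $k\alpha^{-1/2+o(1)}$ |
| Best $r$ rankings, $r$ fixed | $k\alpha^{-1/(r+1)+o(1)}$ |

Below the threshold for one ranking, the loss exponent $\delta$ is a polygon with infinitely many sides. Its first vertices are $(0,1/5)$, $(2/11,1/11)$, $(5/19,1/19)$ and $(9/29,1/29)$. In particular, a filter that retains a fixed multiple of $k$ markers cannot guarantee more than the fraction $\alpha^{1/5+o(1)}$.

### An example at $\alpha=0.1$

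The weakness of the pAUC-based filter is visible in the range used in [2]. Take 11 copies of $D(0.152,0.1)$ followed by 11 copies of $D(1,1/1.52)$. All have pAUC $0.0076$, so the filter with $K=11$ retains the first group.

In controls, the likelihood ratio of that group has variance $(1+0.052^2/0.09)^{11}-1<0.385$. The Cauchy-Schwarz inequality gives $T(u)\le u+\sqrt{0.385u}$, so its pAUC is below $0.019$. Since $1.52^{11}>100$, the discarded group has pAUC above $0.095$, out of a possible $0.1$.

### Why one ranking is insufficient

Consider a rare but conclusive marker and a more frequent but only suggestive one. At a very small FPR the first is preferable, because several suggestive findings must coincide before they are convincing.

Now add a third marker that rules out most controls and no cases. The other markers are then effectively used at a larger FPR, where the suggestive one is preferable. An index must order the first two markers without knowing whether the third is in the pool. The integer $n$ in Equation (1) is the number of suggestive findings that must coincide.

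### Scope

These are worst-case results for known distributions, and we do not study estimation of the indices. The impossibility results remain true when dependent pools are also allowed, whereas the guarantees require conditional independence. The guarantees concern the whole retained set, rather than a $k$-marker subset of it. For $K<kL^{13}$, Theorem 2 gives only the impossibility bound. The powers of $L$ are not optimized, and Theorems 2 and 3 are not numerical recommendations for moderate $\alpha$.

## Conclusions

Using the pAUC for both selection and combination does not make the selection efficient. For conditionally independent markers and small $\alpha$, a different index reduces the worst-case number of retained markers from order $k^2/\alpha$ to about $k/\sqrt\alpha$. This is the limit for a single ranking, and $r$ rankings lower the exponent of $1/\alpha$ to exactly $1/(r+1)$.

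## Additional material

### Additional file 1: Basic facts and proof of Theorem 1

The curve $T_S$ is continuous, concave and nondecreasing, and $T_S(u)\ge u$. Hence $A(S)\ge T_S(\alpha)/2\ge\alpha/2$. A test with TPR at least $p$ and FPR at most $q$ gives $T_S(u)\ge p\min\{1,u/q\}$.

The next lemma collects standard facts. Part (c) is the usual composition argument for testing curves; compare [12].

**Lemma 1.**

*(a) $T_S(u)\le Cu+P_1(\Lambda_S>C)$ for every $C>0$.*

*(b) If $\alpha\le u\le1$ and $Z=D(1,\alpha/u)$, then $A(S\cup\{Z\})=A_u(S)$.*

*(c) If $T_W\le CT_H+C'$ on $(0,1]$ with $C,C'\ge0$, and $S$ is disjoint from $W$ and $H$, then $T_{S\cup W}\le CT_{S\cup H}+C'$.*

*(d) Some test based on $S$ has both error rates at most $\exp\{-\sum_{E\in S}h(E)\}$. Also, $(\sqrt{T_E(u)}-\sqrt u)^2\le2h(E)$.*

*Proof.* For (a), split the TPR according to whether $\Lambda_S\le C$.

For (b), an optimal test need only be positive when $Z$ is. Hence $T_{S\cup\{Z\}}(v)=T_S(vu/\alpha)$ for $v\le\alpha$.

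For (c), take a test based on $S\cup W$, and let $u(s)$ be its FPR given the value $s$ of $S$. Its TPR is at most $\mathbb E_1T_W(u(s))\le C\,\mathbb E_1T_H(u(s))+C'$. Applying the Neyman-Pearson test of level $u(s)$ to $H$ gives TPR $\mathbb E_1T_H(u(s))$, with no larger overall FPR.

For (d), the two errors of the test $\Lambda_S>1$ sum to $\int\min(f_0,f_1)\le\int\sqrt{f_0f_1}=\prod_{E\in S}(1-h(E))$. The last assertion is the triangle inequality in $L^2$ for $\sqrt{f_0}$ and $\sqrt{f_1}$, weighted by the test. ∎

In proving a guarantee, we write the best $k$-marker panel as $S\cup W$, where $S$ is retained and $W$ is discarded. We may assume $W\ne\emptyset$. By Lemma 1(c), for any $H\subseteq\mathcal R\setminus S$,

$$T_W\le C\{T_H+\varepsilon A(H)\}\quad\Longrightarrow\quad A(S\cup W)\le C(1+\varepsilon)A(\mathcal R).\tag{3}$$

**Proof of Theorem 1, lower bound.** Let $K\le c^4k^2/(128\alpha)$, $M=4/c^2$ and $\nu=M^{1/(k-1)}$. Then $\nu\alpha\le M\alpha\le1$ and $\nu-1\le(M-1)/(k-1)\le8/(c^2k)$.

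The pool consists of $K$ copies of $D(\nu\alpha,\alpha)$, then $k-1$ copies of $D(1,1/\nu)$, then $Z=D(1,M\alpha)$. The first two types both have index $\nu\alpha/2$, so no marker of the second type is retained.

For the first $K$ markers together,

$$\mathbb E_0\Lambda^2=\Big\{1+\frac{(\nu-1)^2\alpha}{1-\alpha}\Big\}^K\le e^{2/3}<2.$$

Their ROC curve is therefore at most $\sqrt{2u}$, by the Cauchy-Schwarz inequality. Lemma 1(b) gives $A(\mathcal R)\le\frac23\sqrt{2/M}<c/2$. The markers of the second type together have curve $\min\{1,Mu\}$, so with $Z$ they attain $A=1/2$. The guarantee is thus below $c$. ∎

**Proof of Theorem 1, upper bound.** Put $\varepsilon=(1-c)/4$. We show that $K\ge k+120k^2/(\alpha\varepsilon^3)$ suffices. Write the index of the last retained marker as $\alpha(1+\sigma)/2$.

For a discarded marker, $T_E(u)-u$ is concave and nonnegative, with mean at most $\sigma\alpha/2$ on $[0,\alpha]$. It is therefore at most $\sigma\alpha$ on that interval, and at most $\sigma u$ beyond it. Thus $T_E(u)\le(1+\sigma)u+\sigma\alpha$. Repeated use of Lemma 1(c), with $H=\emptyset$, gives

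$$T_{S\cup W}+\alpha\le e^{k\sigma}(T_S+\alpha),\qquad T_W(u)\le e^{k\sigma}(u+\alpha).\tag{4}$$

If $k\sigma\le\varepsilon$, then $A(S\cup W)\le(3e^\varepsilon-2)A(S)$, and the ratio is at least $1-4\varepsilon=c$.

Suppose that $k\sigma>\varepsilon$. Each retained marker has $T_E(u)-u\ge\sigma\alpha/2$ at some $u\le\alpha$. By Lemma 1(d),

$$h(E)\ge\frac\alpha2\big(\sqrt{1+\sigma/2}-1\big)^2\ge\frac{\alpha}{40}\min\{\sigma,\sigma^2\}.$$

The sum of $h(E)$ over $H=\mathcal R\setminus S$ is then at least $3k\sigma/\varepsilon^2\ge k\sigma+2\log(1/\varepsilon)$. With $\omega=\varepsilon^2e^{-k\sigma}$, Lemma 1(d) yields $T_H(u)\ge(1-\varepsilon)\min\{1,u/\omega\}$.

If $\omega\le\varepsilon\alpha$, then $A(H)\ge(1-\varepsilon)^2\ge c$. Otherwise $\alpha e^{k\sigma}<\varepsilon$, and $A(H)\ge T_H(\alpha)/2\ge(1-\varepsilon)\alpha e^{k\sigma}/(2\varepsilon)$. By (4),

$$T_W(u)\le\min\{1,e^{k\sigma}u\}+\alpha e^{k\sigma}\le\frac{T_H(u)+2\varepsilon A(H)}{1-\varepsilon}.$$

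By (3), the ratio is at least $(1-\varepsilon)/(1+2\varepsilon)\ge c$. ∎

### Additional file 2: Proofs of the impossibility bounds

From now on $\alpha$ is sufficiently small. Write $k'=k-1$.

**Proof of Theorem 2(a).** A pool with one marker shows that $\rho_1\le1$, so assume $\delta(\kappa+2\eta)>0$. Let $n$ attain this supremum, and put

$$M=\alpha^{-\delta(\kappa+2\eta)},\qquad R=\frac{LK}k,\qquad p=\frac{(M^{n-1}\alpha)^{1/n}}R,\qquad q=M^n\alpha.$$

We have $K/k'\le R$ and $M^{n-1}\alpha\le1$, so $p\le1/L$. The choice of $M$ gives

$$\frac{RqM}p=R^2M^{(n^2+1)/n}\alpha^{(n-1)/n}=R^2\alpha^{2(\kappa+2\eta)}=L^{-2}.\tag{5}$$

In particular, $\alpha\le q\le p/M$. Consider

$$G=D\Big(\frac p{k'},\frac p{Mk'}\Big),\qquad E=D\Big(\frac q{k'},0\Big).$$

*Case 1: the index ranks $G$ at least as high as $E$.* List $K$ copies of $G$ followed by $k'$ copies of $E$. Only copies of $G$ are retained. Their likelihood ratio is at most $M^{n-1}$ unless at least $n$ of them are positive. Lemma 1(a) gives

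$$A(\mathcal R)\le\frac{M^{n-1}\alpha}2+\frac{(Rp)^n}{n!}\le\frac qM.$$

The copies of $E$ attain $A\ge1-e^{-q}\ge q/(1+q)$. The ratio is at most $(1+1/L)/M$.

*Case 2: the index ranks $E$ higher.* List $K$ copies of $E$, then $k'$ copies of $G$, then $Z=D(1,\alpha M/p)$. No copy of $G$ is retained. The copies of $E$ have ROC curve at most $u+Rq$. By Lemma 1(b) and (5),

$$A(\mathcal R)\le\frac p{2M}+Rq=\frac p{2M}(1+2L^{-2}).$$

The test that some copy of $G$ is positive has TPR at least $1-e^{-p}$ and FPR at most $p/M$. These copies together with $Z$ therefore attain $A\ge(1-e^{-p})/2$. The ratio is at most $\{1+O(1/L)\}/M$. ∎

**Proof of Theorem 3(a).** Fix $\beta\in(\kappa,1/(r+1))$ and an integer $n\ge2$ with $n(\beta-\kappa)\ge1$. Put

$$\varepsilon=\frac{1-(r+1)\beta}{n^{r+1}},\qquad p_j=\alpha^{j\beta},\qquad M_j=\alpha^{-\varepsilon n^j},\qquad u_j=\frac{p_j}{M_j}.$$

Then $u_j\ge\alpha$ for $j\le r+1$. List $r+1$ blocks, where block $j$ consists of $K$ copies of $D(p_j/k',u_j/k')$. Each ranking selects exactly one block, so some block $j$ is missed by all of them. Append $Z=D(1,\alpha/u_j)$ to the pool. Block $j$ is still missed.

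Let $Q$ be the union of the other blocks. In cases, a positive marker occurs in a block after $j$ with probability $O(\alpha^{\beta-\kappa}p_j)$. At least $n$ markers of $Q$ are positive with probability $O(\alpha^{n(\beta-\kappa)})=O(\alpha)$. Outside these two events, $\Lambda_Q\le M_{j-1}^{n-1}\le\alpha^\varepsilon M_j$.

Since $\varepsilon\le\beta-\kappa$ and $\varepsilon\le1-j\beta$, Lemma 1(a,b) gives

$$A(\mathcal R)\le T_Q(u_j)=O(\alpha^\varepsilon p_j).$$

On the other hand, $Z$ and $k'$ markers from block $j$ attain $A\ge(1-e^{-p_j})/2$. ∎

### Additional file 3: Proofs of the guarantees and of Corollary 1

#### Retained and discarded markers

If at least $2LN$ strong markers are retained, Lemma 1(d) gives a test with both errors at most $\alpha^2$. Then $A(\mathcal R)\ge1-2\alpha$, and both guarantees hold. We therefore assume that fewer are retained. Since strong markers are ranked first and $K\ge L^3N$, every discarded marker is weak.

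Under the hypothesis of either Theorem 2(b) or Theorem 3(b), $N\ge48L^3k$. Each list contains at least $K-k-2LN\ge L^2N$ weak markers outside $S$.

**Lemma 2.** *Suppose $H$ contains at most $L$ specified disjoint groups of $N$ markers, and every marker of group $j$ has $\ell_E(\xi_j)\ge y_j$, where $\xi_j\ge2\log L$. Then, for $u>0$,*

$$T_H(u)\ge(1-1/L)\min\big\{e^{-\sum\xi_j},\ e^{\sum y_j}u\big\}.$$

*Proof.* Each marker in group $j$ has a test with TPR at least $e^{-\xi_j}/N$ and FPR at most $e^{-\xi_j-y_j}/N$. Call the group positive if one of these tests is positive. This has TPR at least $(1-L^{-2})e^{-\xi_j}$ and FPR at most $e^{-\xi_j-y_j}$. Require all groups to be positive, and use concavity. ∎

For the markers of $W$, write $Y_i=\log\Lambda_i$. In the rest of this file, probabilities and expectations are taken in cases.

**Lemma 3.** *For each marker $i\in W$,*

$$P(Y_i>\ell_i(x))\le e^{-x}/N,\qquad P(Y_i>L^{-2})\le32L^4/N.$$

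*Moreover, with probability at least $1-\alpha^2$,*

$$\log\Lambda_W\le\frac3L+\sum_{i:\,Y_i>L^{-2}}Y_i.$$

*Proof.* Suppose $P(Y_i>y)>q$ with $y$ finite. A randomized test supported on $\{Y_i>y\}$ then has TPR $q$ and FPR strictly below $qe^{-y}$. For $q=e^{-x}/N$ this forces $\ell_i(x)>y$, which proves the first bound.

Put $\theta=L^2$ and $U=1-e^{-Y_i/2}$. Then $\mathbb EU=h(i)<1/N$ and $\mathbb EU^2\le2h(i)<2/N$. If $Y_i>1/\theta$, then $U>1/(4\theta)$. Markov's inequality gives the second bound.

Let $V_i=\min\{Y_i,1/\theta\}$. On the range $Y_i\le1/\theta$, the second derivative of $(1-U)^{-2\theta}$ in $U$ is at most $6e^2\theta^2$. Hence

$$e^{\theta V_i}\le1+2\theta U+23\theta^2U^2.$$

This persists for larger $U$, where the left side is constant. Thus $\mathbb Ee^{\theta V_i}\le1+48L^4/N$, and

$$P\Big(\sum V_i>3/L\Big)\le\exp(-3L+48L^4k/N)\le\alpha^2.$$

The last assertion follows. ∎

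#### The threshold function

We now use the parameters of the single-ranking filter, with $K\ge kL^{13}$. We have $a>0$ and $0\le g\le(L-2a)/2$, so $g<b\le L/2$. Rearranging (1) gives

$$L-B_j\le(j-1)g,\qquad B_j=\frac{2bj}{j-1},\qquad j=2,3,\dots\tag{6}$$

The slope $\mu$ is continuous in $t$; when $g=0$, we have $b=L/2$ and $z\le0$ throughout. Hence $\psi_t(\xi)$ is continuous in $t$. It is nonnegative and vanishes at $t=L-b$, so the minimum defining $t(E)$ exists.

The next lemma says that a whole number of retained groups can match any combination of discarded findings, up to the loss $g$.

**Lemma 4.** *Fix $t$ and write $\psi=\psi_t$. For $0\le x\le t$, let $\Psi(x)$ be the supremum of $\sum\psi(x_j)$ over finite lists of positive numbers with $\sum x_j\le x$, so that $\Psi(0)=0$. Then, for every $0<\xi\le t$,*

$$\lfloor B/\xi\rfloor\,\psi(\xi)\ge\lambda,\qquad \Psi(x)\le g+\lfloor(x+b)/\xi\rfloor\,\psi(\xi).$$

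*Proof.* If $x\ge z$, then $i=\lfloor(x+b)/\xi\rfloor\ge1$ and $(i+1)\xi>x+b$. By (2),

$$i\psi(\xi)\ge\gamma(x):=\lambda-\mu(t-x).$$

Taking $x=t$ proves the first assertion. It remains to show that $\Psi(x)\le g+\gamma(x)$ for $x\ge z$, and that $\Psi(z)\le g$ when $z>0$.

*Step 1: bounds on $\psi$.* When $z>0$, put $m=\lfloor B/z\rfloor$ and $n=m+1$. Since $z=B-2b>B/n$, we have $B>B_n$. By (6), $\lambda\le mg\le gB/z$. Consequently,

$$2\lambda/B\le\mu\le\lambda/b\qquad(z>0).\tag{7}$$

Let $\varphi(v)=\lambda v/(B-v)$. This is increasing and convex with $\varphi(0)=0$, and so it is superadditive. We claim that $\psi\le\varphi$ on $(0,t]$.

For $v\ge B/2$, the claim follows from $\psi\le\lambda$. For $v\le B/2$ we have $\mu(B-v)\ge\lambda$, by (7) if $z>0$ and by $B-v\ge b$ otherwise. The two expressions in (2) are

$$\frac\lambda i\qquad\text{and}\qquad\mu v-\frac{\mu(B-v)-\lambda}i.\tag{8}$$

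The first is nonincreasing in $i$ and the second is nondecreasing. They meet at the real number $i=(B-v)/v$, with value $\varphi(v)$. This proves the claim. Since $\min\{\lambda,\varphi(v)\}\le2\lambda v/B$, we obtain

$$\Psi(x)\le\min\{\varphi(x),\ 2\lambda x/B\}.\tag{9}$$

*Step 2: the range $x\ge z$.* If $z\le0$, then $\gamma(x)=\lambda(x-z)/b\ge\lambda x/b\ge\varphi(x)$, as required.

If $z>0$, then $g\ge\mu z/2$, and so

$$g+\gamma(x)\ge\lambda+\mu(x-B/2).$$

For $x\ge B/2$, this is at least $2\lambda x/B$ by (7). For $z\le x\le B/2$, it is at least $\varphi(x)$, because $B-x\le2b$ gives

$$\lambda-\varphi(x)=\frac{2\lambda(B/2-x)}{B-x}\ge\mu(B/2-x).$$

Now apply (9).

*Step 3: the bound $\Psi(z)\le g$.* If $m=1$, then (6) gives $\lambda\le g-(B-4b)$, where $B>4b$. In particular $\lambda\le B$, and

$$\Psi(z)\le2\lambda z/B=\lambda+\lambda(B-4b)/B\le g.$$

Let $m\ge2$. Then $B_n<B\le B_m$, and we write $B=B_n+\theta(B_m-B_n)$ with $0<\theta\le1$. Averaging two instances of (6) gives

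$$\lambda\le(m-\theta)g.\tag{10}$$

By the monotonicity in (8), on $[B/n,z]$ we have

$$\psi(v)=\max\Big\{\frac\lambda m,\ \frac{\lambda-\mu(B-mv)}{m-1}\Big\},\tag{11}$$

which is convex. Put $s=z-B/n\le B/n$. We claim that

$$\Psi(z)\le\max\{\lambda/m+\varphi(s),\ \psi(z)\}.$$

If all $x_j\le B/n$, convexity gives $\sum\varphi(x_j)\le\varphi(B/n)+\varphi(s)=\lambda/m+\varphi(s)$. If some $x_j=v>B/n$, then $\sum\psi(x_j)\le\psi(v)+\varphi(z-v)$. This is convex in $v\in[B/n,z]$, so it is largest at an endpoint. The claim follows, and we bound its two terms.

For the first term, $B_m-B_n=2b/(m(m-1))$ gives $s=2b\theta/(n(m-1))$. Also $B-s=2b+B/n\ge2bn/m$. Since $m^3\le(m+1)^2(m-1)$ for $m\ge2$,

$$\varphi(s)\le\frac{\lambda\theta m}{n^2(m-1)}\le\frac{\lambda\theta}{m^2}.$$

By (10), $\lambda/m+\varphi(s)\le g(m-\theta)(m+\theta)/m^2\le g$.

For the second term, suppose first that $\lambda/b\le2g/z$. Then $\psi(z)\le\varphi(z)=\lambda z/(2b)\le g$. Otherwise $\mu=2g/z$. We have $B-mz=2b(1-\theta)/m$ and $z\le2b/(m-1)\le4b/m$, so $\mu(B-mz)\ge(1-\theta)g$. Equations (10) and (11) give $\psi(z)\le g$. ∎

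#### Proof of Theorem 2(b)

Each weak marker has an integer $\xi\le L$ that witnesses its value $t(E)$. Among the retained weak markers outside $S$, at least $LN$ share a witness $\xi$. Call this set $H$. Choose $E_0\in H$ with the smallest $\ell_E(\xi)$, and put $t=t(E_0)$ and $\psi=\psi_t$.

Every marker in $H$ has $\ell_E(\xi)\ge\psi(\xi)$. By Lemma 2, for integers $0\le i\le L$,

$$T_H(u)\ge(1-1/L)\min\{e^{-i\xi},\ e^{i\psi(\xi)}u\}.\tag{12}$$

Taking $i=\lfloor B/\xi\rfloor$ and $u=\alpha$, and using Lemma 4, gives $A(H)\ge e^{-B}/3$.

Every discarded marker has $t(E)\ge t$. For an integer $x\in[x_0,t)$, it therefore satisfies $\ell_E(x)<\psi_{t'}(x)$ for all $t'\in[x,t)$. By continuity, $\ell_E(x)\le\psi(x)$.

For $i\in W$, let $J_i=0$ if $Y_i\le L^{-2}$. Otherwise let $J_i$ be the least integer $x\ge x_0$ with $Y_i\le\ell_i(x)$. By Lemma 3, $J_i$ is finite almost surely, and $P(J_i=x)\le L^7e^{-x}/N$ for all $x\ge1$. With $\vartheta=1-1/L$, independence gives

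$$\mathbb Ee^{\vartheta\sum J_i}-1\le(1+L^8/N)^k-1=O(e^{-a}/L).$$

Apply Markov's inequality to $e^{\vartheta\sum J_i}-1$. For real $0\le x\le t\le L$, we obtain

$$P\Big(\sum J_i\ge\max\{x,1\}\Big)=O(e^{-a-x}/L).$$

Outside this event, the $Y_i$ exceeding $L^{-2}$ sum to at most $\Psi(x)$. Since $a+x\le L$, the probability $\alpha^2$ in Lemma 3 can be absorbed in the error term. Lemma 1(a) gives

$$T_W(u)\le e^{\Psi(x)+3/L}u+O(e^{-a-x}/L).\tag{13}$$

Given $u>0$, solve $T_H(u)=e^{-x-b}/2$ for $x$, and truncate the solution to $[0,t]$. We claim that

$$T_H(u)\ge(1-1/L)e^{\Psi(x)-g}u.$$

For $x=0$, this follows from $T_H(u)\ge u$. For $x>0$, take $i=\lfloor(x+b)/\xi\rfloor$. Then $T_H(u)\le e^{-x-b}/2<(1-1/L)e^{-i\xi}$. The minimum in (12) must therefore be its second term, and Lemma 4 proves the claim.

The choice of $x$ also gives $e^{-a-x}\le e^g\max\{2T_H(u),e^{-B}\}$. Substituting both bounds in (13),

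$$T_W(u)\le e^g\{1+O(1/L)\}\{T_H(u)+O(1/L)A(H)\}.$$

Since $e^{-g}=\alpha^{\delta(\kappa-12\eta)}$, the result follows from (3). ∎

#### Proof of Corollary 1

We have $2nw-1=n^2w^2-(nw-1)^2$. Hence $\delta(1/2-w)\le w^2$, and taking $n$ nearest to $1/w$ shows that

$$\delta(1/2-w)=w^2+O(w^4)\qquad(w\downarrow0).$$

Let $w_0=\sqrt{\log(1/c)/L}$, so that $\alpha^{w_0^2}=c$. Changing $w_0$ by $\eta$ changes $Lw_0^2$ by an amount of order $(\log L)/\sqrt L$. This dominates the $O(1/L)$ errors and the effect of rounding $K$.

Theorem 2(a) thus gives $\rho_1<c$ at $\kappa=1/2-w_0-3\eta$, and Theorem 2(b) gives $\rho_1>c$ at $\kappa=1/2-w_0+13\eta$. Monotonicity in $K$ completes the proof. ∎

#### Proof of Theorem 3(b)

Put $p=\alpha^{1/(r+1)}$ and $\xi_j=jL/(r+1)$, so that $e^{-\xi_j}=p^j$ and $k/N\le2p/L^5$. Let $y_j$ be the value of $\ell_E(\xi_j)$ for the last marker on list $j$. Weak markers on that list have $\ell_E(\xi_j)\ge y_j$, while discarded markers have $\ell_E(\xi_j)\le y_j$. Let $H=\mathcal R\setminus S$.

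For $i\in W$, put $J_i=0$ if $Y_i\le L^{-2}$. Otherwise let $J_i$ be the least $j\le r$ with $Y_i\le y_j$, or $r+1$ if there is none. Lemma 3 gives $\sum_iP(J_i=j)\le64p^j/L$ for $1\le j\le r+1$. Hence $\mathbb Ep^{-\sum J_i}-1=O(1/L)$, and

$$P\Big(\sum J_i\ge w\Big)=O(p^w/L)\qquad(w\ge1).$$

Given $u>0$, let $w$ be the least element of $\{1,\dots,r+1\}$ with $p^w\le2T_H(u)$, or $r+1$ if there is none. Then $p^w\le\max\{2T_H(u),\alpha\}$.

Consider an outcome with $1\le\sum J_i<w$. At most $r$ of the $J_i$ are nonzero. For each of them, choose a group of $N$ weak markers of $H$ from list $J_i$, with all groups disjoint. This is possible because each list has at least $L^2N$ such markers. Since $T_H(u)<p^{\sum J_i}/2$, Lemma 2 implies

$$(1-1/L)\exp\Big(\sum_{i:\,J_i>0}y_{J_i}\Big)u\le T_H(u).$$

The same inequality holds when all $J_i=0$. Lemma 3 and Lemma 1(a) now give

$$T_W(u)\le\frac{e^{3/L}}{1-1/L}T_H(u)+O(p^w/L)+\alpha^2\le\{1+O(1/L)\}T_H(u)+O(\alpha/L).$$

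Since $\alpha\le2A(H)$, the result follows from (3). ∎
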